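# A sharp limit on how well any effect size can predict local power in generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cochran, Yuan and Rathouz proposed two effect sizes for power calculations in generalized linear models (GLMs), with approximation error linear in the regression coefficients. We ask whether a better effect size could predict actual power at a faster rate. We allow an effect size to be any functional of the joint distribution of the outcome and the full and reduced linear predictors. We work under local alternatives, with weak adjustor effects, known dispersion, and a fixed number of bounded covariates of bounded kurtosis. For the Wald, score and likelihood ratio tests, we prove a lower bound on the worst-case error that is linear in the predictor effect. An explicit formula attains the bound, constant included, under a nonlattice condition. This condition holds for continuous outcomes, and for Bernoulli or Poisson outcomes with an irrational mean. For Wald and score tests with at least two predictors and two non-constant adjustors, the constant vanishes at every mean only for the normal linear model. Under the same nonlattice condition, a leverage adjustment to the test statistic removes the obstruction.

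## 1 Introduction

Power and sample size (PSS) calculations are easiest to carry out when they rest on an effect size. An investigator planning a logistic regression can often say how much an exposure should move the log odds. The same investigator can rarely supply the joint distribution of that exposure and ten adjustors. In linear regression, partial $R^2$ makes this distribution largely unnecessary (Gatsonis and Sampson, 1989). In other GLMs, it is important to know how much accuracy is lost by going without it.

Most general methods ask for the full distribution (Self and Mauritsen, 1988; Shieh, 2005; Lyles et al., 2007; Tang et al., 2020). Cochran, Yuan and Rathouz (2025), hereafter CYR, replaced it with one of two effect sizes, $\phi_{x|z}$ or $R^2_{x|z}$. They proved that each recovers the non-centrality parameter $nf^2$ of the Wald test with a relative error at most linear in the coefficients. Recovery is exact for constant weights and for the identity link, respectively. They traced the remaining error mainly to skewness, and concluded that approximating $f^2$ is the main difficulty. Yuan et al. (2026) extended the measures to quasi-likelihood models and studied score tests by simulation. These findings suggest that a richer effect size, perhaps one including skewness, could predict power at a faster rate.

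A separate literature expands local power to order $n^{-1/2}$. General expansions are due to Hayakawa (1975) and Harris and Peers (1980). They were specialized to GLMs by Cordeiro et al. (1994) and to dispersion models by Lemonte and Ferrari (2012). These are the closest results to ours, and they already contain terms involving leverage. They are used to compare tests at a given, fixed design. Lemonte and Ferrari also note that their expansions are justified only for continuous outcomes.

In this paper, we determine the smallest worst-case error in local power that any effect size can achieve, over bounded designs of fixed dimension and bounded kurtosis. We construct two studies that agree in every effect size, yet whose powers differ in proportion to the predictor effect. Under a nonlattice condition, we prove that this pair is asymptotically the worst possible. Whenever the resulting constant is positive, the linear rate of CYR cannot be improved for actual power. This can happen even in the two cases where they recover $f^2$ exactly. As a tool, we justify the classical expansion for random covariates and discrete outcomes under the same condition.

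## 2 Studies that share every effect size

### 2.1 Motivation and intuition

Consider a Poisson regression comparing two equal groups. Suppose the adjustors have mean zero in both groups and no effect on the outcome, but vary only within the first group. Their fitted coefficients are noise. Because the exponential function is convex, this noise pushes the fitted intercept of the first group downward. The estimated contrast is therefore biased, in a direction set by which group has the variable adjustors. Moving the variability to the second group reverses the bias and leaves every linear predictor unchanged.

Something similar happens without adjustors. Suppose a categorical predictor has $p+1$ levels but only two distinct means. The high-mean group might be split into $p$ levels, or the low-mean group might be. An effect size cannot tell these studies apart, although the Wald test behaves differently in them.

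### 2.2 Definition and interpretation

Let $\mathbf X$ contain $p$ predictors, and let $\mathbf Z=(1,Z_1,\dots,Z_{k-1})$ contain the adjustors. Given these covariates, $Y$ follows a natural exponential family with known dispersion, variance function $v$, and mean $\mu(\eta)$, where $\eta=\boldsymbol\beta\cdot\mathbf X+\boldsymbol\lambda\cdot\mathbf Z$. We assume that the inverse link $\mu(\cdot)$ is smooth, with $\mu'\neq0$. Primes denote derivatives in $\eta$. The weight is $w=(\mu')^2/v$.

Following CYR, let $\eta_z$ be the linear function of $\mathbf Z$ that minimizes $\mathbb E[w(\eta-\eta_z)^2]$, with $w$ evaluated at $\eta$. Their quantities are
$$
f^2=\mathbb E[w(\eta-\eta_z)^2],\qquad \phi_{x|z}=2\,\mathrm{sd}(\eta-\eta_z),\qquad f_R^2=\frac{R^2_{x|z}}{1-R^2_{x|z}}=\mathbb E\left[\frac{\{\mu(\eta)-\mu(\eta_z)\}^2}{v}\right].
$$
By an *effect size* we mean any functional, of any dimension, of the joint distribution $\mathcal L$ of $(Y,\eta,\eta_z)$. This includes the three quantities above, $\mathbb E[Y]$, and all moments of $\eta-\eta_z$.

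Every study with nonsingular covariate covariance has a standard form. Center and whiten the non-constant adjustors, replace $\mathbf X$ by its whitened least squares residual on $\mathbf Z$, and rotate each block. These steps change neither $\eta$, $\eta_z$, nor the tests below. The non-constant covariates then have mean zero and identity covariance, and
$$
\eta=\iota+sX_1+tZ_1,\qquad s,t\ge0,
$$
with the last term absent if $k=1$. We fix $\mu_*$ in the interior of the mean space and choose $\iota$ so that $\mathbb E[Y]=\mu_*$. Let $\eta_*$ and $w_*$ be the linear predictor and weight at mean $\mu_*$.

We call the non-constant covariates that do not appear in $\eta$ *idle*. There are $p-1$ idle predictors and $d$ idle adjustors, where $d=k-1$ if $t=0$ and $d=k-2$ if $t>0$. Idle covariates come from the rotation, so they are present even when every original coefficient is nonzero.

Fix $2\le\kappa\le B$. Let $\mathcal P$ be the class of covariate distributions, or *designs*, in standard form whose coordinates are bounded by $B$ in absolute value and have fourth moments at most $\kappa$.

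We now define two designs. Let $J$ equal $1$ or $-1$ with probability $1/\kappa$ each, and $0$ otherwise. Choose signs $\sigma_x,\sigma_z\in\{-1,1\}$. Under $P^\pm$, put
$$
X_1=\sqrt{\kappa/2}\,J,\qquad X_j=\sqrt\kappa\,\epsilon_j\,1\{J=\pm\sigma_x\},\qquad Z_j=\sqrt\kappa\,\tilde\epsilon_j\,1\{J=\pm\sigma_z\}
\tag{1}
$$
for each idle $X_j$ and $Z_j$, where the $\epsilon_j$ and $\tilde\epsilon_j$ are independent fair signs. If $t>0$, let $Z_1$ be one more independent fair sign.

**Proposition 1.** *The designs $P^+$ and $P^-$ belong to $\mathcal P$. For the same $s$, $t$ and $\mu_*$, they give the same distribution $\mathcal L$. They also share their regression coefficients, covariate means and covariances, the marginal distribution of each covariate, and the joint distribution of $\mathbf Z$.*

## 3 Power and sample size

### 3.1 A review of three tests

We test $\boldsymbol\beta=0$ from $n$ independent observations. The statistic $W$ is the Wald, score or likelihood ratio statistic. The first two use the usual information matrix, formed from the sample covariates and the weights at the unrestricted and restricted fits, respectively.

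We maximize the likelihood over a small fixed ball around the parameter for which $\eta\equiv\eta_*$. When the log-likelihood is concave, as in all our examples, this gives the ordinary estimates outside an event of probability $o(n^{-1/2})$.

Each test rejects when $W>r^2$, where $r^2$ is the $1-\alpha$ quantile of $\chi^2_p$. We write $\pi(P)$ for its actual power under design $P$. The usual approximation is $q(nf^2)$, where $q(\nu)=\mathbb P\{\chi^2_p(\nu)>r^2\}$.

The GLM and the test enter our results through three coefficients:
$$
a=\frac{w'}{w},\qquad b=\frac{\mu''}{\mu'},\qquad
c=\begin{cases}2a-b&\text{Wald},\\ 2b-a&\text{score},\\ 0&\text{likelihood ratio}.\end{cases}
$$
They are evaluated at $\eta_*$ unless stated otherwise. Supplementary Text A lists them for common GLMs.

### 3.2 A sequence of local alternatives

As in CYR, both predictor and adjustor effects shrink. The dimensions $p$ and $k$ stay fixed.

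**Assumption 1.** *Along a sequence, $n\to\infty$, $t\to0$, and $nw_*s^2\to\nu\in(0,\infty)$. Either $t=0$ throughout, or $t>0$ and $s^2/t\to0$.*

Under this assumption, $\phi_{x|z}\sim2s$. Let $G_j>0$ denote the density of $\chi^2_{p+j}(\nu)$ at $r^2$.

Discrete outcomes need some care. Let $Y_*$ follow the outcome distribution with mean $\mu_*$, independently of $\mathbf X$. We call a design *nonlattice* if
$$
\left|\mathbb E\exp\{i(Y_*-\mu_*)\,u\cdot\mathbf X\}\right|<1\quad\text{for all }u\ne0 .
$$
The next assumption makes every design nonlattice, including categorical designs. Our lower bound does not need it.

**Assumption 2.** *There is no $h>0$ such that $Y_*-\mu_*$ is supported on $h\mathbb Z$.*

This holds for every continuous outcome. It holds for Bernoulli and Poisson outcomes when $\mu_*$ is irrational.

Power depends on three third moments of the design,
$$
\gamma=\mathbb E[X_1^3],\qquad \rho=\sum_{j=2}^p\mathbb E[X_1X_j^2],\qquad \tau=\sum_{j=1}^{k-1}\mathbb E[X_1Z_j^2].
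$$

**Theorem 1.** *Under Assumption 1, for each nonlattice $P\in\mathcal P$,*
$$
\pi(P)=q(nf^2)+s\,\{C_0\gamma+cG_4\rho-bG_2\tau\}+o(s),
\tag{2}
$$
*where $C_0=cG_4+\frac\nu3\{cG_6+(2b-a)G_4-(a+b)G_2\}$. If $s$ is instead set to zero, the rejection probability is $\alpha+o(n^{-1/2})$. Under Assumption 2, both statements hold uniformly over $\mathcal P$.*

The coefficients in (2) are not new. They are the limits, in our regime, of those given for GLMs by Lemonte and Ferrari (2012). What the theorem adds is validity for discrete outcomes and random covariates, together with uniformity.

The skewness $\gamma$ is determined by $\mathcal L$ up to a vanishing error. The quantities $\rho$ and $\tau$ measure how the effect covaries with leverage, and in general $\mathcal L$ does not determine them.

## 4 Approximation error

### 4.1 The smallest attainable error

The smallest worst-case error available from effect sizes is
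$$
\mathcal R=\inf_\Psi\ \sup_{P\in\mathcal P}\ \big|\pi(P)-\Psi\{\mathcal L(P)\}\big|.
$$
The formula $\Psi$ is arbitrary. It may depend on the GLM, the test, and $n,s,t,p,k,\alpha,\kappa,B$. Define
$$
\Gamma=\sqrt{\kappa/2}\ \big\{|c|\,(p-1)\,G_4+|b|\,d\,G_2\big\}.
\tag{3}
$$

To describe an optimal formula, let $D=(\eta-\eta_z)/\mathrm{sd}(\eta-\eta_z)$. Let $U=(\eta_z-\mathbb E\eta_z)/\mathrm{sd}(\eta_z)$ if $t>0$, and $U=0$ if $t=0$. Write $\|D_+\|$ and $\|D_-\|$ for the $L^2$ norms of the positive and negative parts of $D$. We can now state our main result.

**Theorem 2.** *Under Assumption 1,*
$$
\liminf\ \mathcal R/s\ \ge\ \Gamma .
$$
*This remains true if $\Psi$ may also use everything listed in Proposition 1. If Assumption 2 also holds, then $\mathcal R/s\to\Gamma$, and the limit is attained by*
$$
\Psi_*=q(nf^2)+\frac{\phi_{x|z}}2\Big[C_0\,\mathbb E[D^3]-bG_2\,\mathbb E[DU^2]+\frac{\sqrt\kappa}2\big(\|D_+\|-\|D_-\|\big)\big\{c(p-1)G_4-b\,d\,G_2\big\}\Big].
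$$

The unavoidable error is thus about $\Gamma\phi_{x|z}/2$, and each additional adjustor contributes the same amount to it. The error is not caused by a poorly calibrated level, since the level is accurate to a smaller order by Theorem 1. The theorem also shows that the $R^2$ measure of CYR already has the best possible order.

**Corollary 1.** *Under Assumptions 1 and 2, if $\Gamma>0$, the worst-case errors of $q(nf_R^2)$ and $q(nf^2)$ over $\mathcal P$ are both of exact order $s$. No formula based on effect sizes has a smaller order.*

From now on, choose the signs in (1) so that $\sigma_xc=|c|$ and $\sigma_zb=-|b|$. The difference between the two studies can then be expressed in observations.

**Corollary 2.** *Suppose Assumption 2 holds. Let $n^+$ and $n^-$ satisfy Assumption 1 with the same $s,t,\nu$, and give power $q(\nu)+o(s)$ under $P^+$ and $P^-$, respectively. Then*
$$
n^--n^+=\frac{2\Gamma+o(1)}{G_2\,w_*\,s}.
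$$

When $\Gamma>0$, the required sample sizes therefore differ by order $\sqrt n$.

### 4.2 Connection to linear regression

CYR recover $f^2$ exactly when the weight is constant ($a\equiv0$) or the link is the identity ($b\equiv0$). For actual power, one generally needs both.

**Corollary 3.** *Let $p\ge2$ and $d\ge1$. For the Wald or score test, $\Gamma=0$ at every mean $\mu_*$ if and only if the outcome is normal and the link is affine. For the likelihood ratio test, $\Gamma=0$ at every mean if and only if the link is affine.*

Equation (3) also shows that, among the three tests, the likelihood ratio test always has the smallest constant.

### 4.3 Changing the test

The obstruction can be removed at the analysis stage, when the covariates have been observed. Regress the fitted linear predictors $\hat\eta_i$ on the adjustors, using the fitted weights $\hat w_i$. Let $\hat e_i$ be the residuals and $\hat h_i$ the leverages of this regression. Define
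$$
W^\circ=W-\sum_{i=1}^n\hat e_i\Big\{\tfrac13c(\hat\eta_i)\,\hat w_i\hat e_i^2-b(\hat\eta_i)\,\hat h_i\Big\}.
$$
This is in the spirit of the bias adjustments of McCullagh and Tibshirani (1990), Cordeiro and McCullagh (1991), and Di Caterina and Kosmidis (2019).

**Theorem 3.** *Under Assumptions 1 and 2, uniformly over $\mathcal P$, the test that rejects when $W^\circ>r^2$ has null rejection probability $\alpha+o(n^{-1/2})$ and power*
$$
q(nf^2)+\frac{\nu\,\phi_{x|z}}6\,\mathbb E[D^3]\,\{(2b-a)G_4-(a+b)G_2\}+o(s).
$$

For the adjusted test, effect sizes do predict power to $o(s)$. The lower bound therefore cannot be extended to all tests.

## 5 Examples

We take $\alpha=.05$, a target power of 80%, $\kappa=3$, and $w_*s^2=.0117$. For $p=1$, this gives $\nu=7.85$, $G_2=.050$, and a nominal sample size of 670. The numbers below are leading terms from our theorems, not simulated powers. Where Assumption 2 is needed, a stated mean should be read as a nearby irrational number.

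**Logistic regression.** Let $\mu_*=.25$, so that $\phi_{x|z}=.5$, and take $p=1$ and $d=10$. Then $\Gamma s$ is 7.6 percentage points, and the sample sizes in Corollary 2 differ by about 260. For comparison, CYR report that a relative error of $-15\%$ in $f^2$ costs 6.7 points.

Milder designs also show the effect. Suppose two equal groups have symmetric adjustors with variances $1.5$ and $.5$. Exchanging the variances changes $\tau$ from $5$ to $-5$, and changes power by 6.2 points.

**Bernoulli distribution with identity link.** Here $f_R^2=f^2$, and $\Gamma=0$ when $p=1$. For the Wald test with $p=3$ and $\mu_*=.25$, we have $G_4=.027$, and $\Gamma s$ is 1.7 points. With equal risk groups, the two categorical studies of Section 2.1 have $\rho=\pm2$. Their powers differ by 2.7 points.

**Poisson and Gamma distributions with log link.** Again take $p=1$ and $d=10$. For a Poisson outcome with mean 1, $\Gamma s$ is 6.6 points. For a Gamma outcome with shape 2, it is 4.7 points, although $\phi_{x|z}$ recovers $f^2$ exactly.

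## 6 Conclusion

We found a lower bound on the worst-case accuracy of effect sizes for three classical tests under local alternatives, and showed that it is exact under a nonlattice condition. When $\Gamma>0$, refining the measures of CYR can improve the constant in the power error but not its order. A faster rate requires either information about leverage or a different test.

The bound is a worst-case statement. With one predictor that is independent of the adjustors, as in a two-arm randomized trial, $\rho=\tau=0$. The bound matters most for observational studies with many adjustors. It does not conflict with the good agreement reported by CYR and Yuan et al. (2026) in examples with few adjustors.

Several cases remain open. We have not treated growing dimension, strong adjustors, or estimated dispersion. For discrete outcomes that violate Assumption 2, we proved the lower bound but not its sharpness. We also have not assessed the size of the remainders in finite samples.

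---

# Supplementary Text

## A Coefficients for specific GLMs

Here $v=\mu(1-\mu)$ in the Bernoulli rows.

| Distribution | Link | $a$ | $b$ | $c$ (Wald) | $c$ (score) |
|---|---|---|---|---|---|
| Normal | Identity | $0$ | $0$ | $0$ | $0$ |
| Bernoulli | Logit | $1-2\mu$ | $1-2\mu$ | $1-2\mu$ | $1-2\mu$ |
| Bernoulli | Identity | $-(1-2\mu)/v$ | $0$ | $-2(1-2\mu)/v$ | $(1-2\mu)/v$ |
| Poisson | Log | $1$ | $1$ | $1$ | $1$ |
| Gamma | Log | $0$ | $1$ | $-1$ | $2$ |

## B Detailed derivations

**Derivatives of the log-likelihood.** Let $l(\eta)$ be the log-likelihood of one observation, so that $l'=(Y-\mu)\mu'/v$. In this paragraph, $a$ and $b$ are functions of $\eta$. The factor $\mu'/v=w/\mu'$ has logarithmic derivative $a-b$, so $l''=-w+(a-b)l'$. The third cumulant of $Y$ is $v\,dv/d\mu$, and $(\log v)'=2b-a$. Conditionally on the covariates, it follows that
$$
\mathbb E[(l')^2]=w,\quad \mathbb E[l'l'']=(a-b)w,\quad \mathbb E[l''']=-(2a-b)w,\quad \mathbb E[(l')^3]=(2b-a)w.
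\tag{S1}
$$

**Effect sizes in standard form.** Monotonicity of $\mu(\cdot)$ gives $|\iota-\eta_*|\le B(s+t)$, so $w=w_*+O(s+t)$. Since $\mathbb E[X_1\mathbf Z]=0$,
$$
\eta-\eta_z=s\big(X_1-\mathbb E[wX_1\mathbf Z^\top]\,\mathbb E[w\mathbf Z\mathbf Z^\top]^{-1}\mathbf Z\big)=s\{X_1+O(s+t)\}.
$$
Hence $\eta_z=\iota+tZ_1+O(s^2+st)$. Under Assumption 1, uniformly over $\mathcal P$ and over covariate values,
$$
\phi_{x|z}\sim2s,\qquad f^2\sim w_*s^2,\qquad D=X_1+o(1),\qquad U=Z_1+o(1)\ \text{ if }t>0.
\tag{S2}
$$
The mean value theorem gives $\mu(\eta)-\mu(\eta_z)=\mu'(\eta)(\eta-\eta_z)\{1+O(s)\}$. Therefore
$$
f_R^2=f^2\{1+O(s)\}.
\tag{S3}
$$

**Integrals over the critical sphere.** Let $\varphi$ be the standard normal density on $\mathbb R^p$, and let $d\omega$ be surface measure. For $m\in\mathbb R^p$, write
$$
\langle g\rangle=\frac1{2r}\int_{|T|=r}g(T)\,\varphi(T-m)\,d\omega(T).
$$
With $\nu=|m|^2$, we have $\langle1\rangle=G_0$. Differentiating $e^{\nu/2}\langle g\rangle$ in $m_j$ multiplies $g$ by $T_j$. By the Poisson mixture representation of the non-central $\chi^2$ density, the same derivative takes $e^{\nu/2}G_i$ to $m_je^{\nu/2}G_{i+2}$. At $m=\sqrt\nu\,e_1$, for $j\ge2$, this yields
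$$
\begin{gathered}
\langle T_1\rangle=\sqrt\nu\,G_2,\qquad \langle T_j^2\rangle=G_2,\qquad \langle T_1^2\rangle=G_2+\nu G_4,\\
\langle T_1T_j^2\rangle=\sqrt\nu\,G_4,\qquad \langle T_1^3\rangle=\sqrt\nu\,(3G_4+\nu G_6).
\end{gathered}
\tag{S4}
$$
Monomials that are odd in some $T_j$ with $j\ge2$ integrate to zero.

## C Proof of theorems

We begin with two lemmas. The first explains Assumption 2.

**Lemma S1.** *Under Assumption 2, every design in $\mathcal P$ is nonlattice.*

**Proof of Lemma S1.** Suppose the modulus equals one at some $u\ne0$. Then $e^{ixy}$ is constant as $x$ ranges over the support of $u\cdot\mathbf X$ and $y$ ranges over the support of $Y_*-\mu_*$. The first support contains two points $x_1\neq x_2$, because $u\cdot\mathbf X$ has variance $|u|^2$. Thus $(x_1-x_2)y\in2\pi\mathbb Z$ for every such $y$, contrary to Assumption 2. $\square$

The second lemma is an Edgeworth expansion in which only the linear term must be nonlattice. Its proof uses two known devices. One is a splitting argument from the theory of $U$-statistics (see Bickel et al., 1986). The other is approximation of a ball by band-limited functions (see Holt and Vaaler, 1996).

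**Lemma S2.** *Let $V_n\to V$ in distribution, where the vectors $V_n$ have mean zero and moments of each order bounded in $n$. Let $\xi_n$ and $\xi$ be their first $p$ coordinates. Suppose $\mathrm{var}(\xi_n)=I$ and $|\mathbb Ee^{iu\cdot\xi}|<1$ for $u\ne0$. Let $\bar V$ be $n^{-1/2}$ times the sum of $n$ independent copies of $V_n$, with first $p$ coordinates $\bar\xi$.*

*Let $Q_n$ be $\mathbb R^p$-valued polynomials of degree at most two whose coefficients converge to those of $Q$. Let $m_n\to m$ and $r_n=r+o(n^{-1/2})$. Let $N$ be centered normal with the covariance of $V$, with first $p$ coordinates $N_0$, and put*
$$
F(y)=\mathbb E[Q(N)\mid N_0=y]+\tfrac16\,\mathbb E\big[\xi\{(\xi\cdot y)^2-|\xi|^2\}\big].
$$
*Then*
$$
\mathbb P\{|m_n+\bar\xi+n^{-1/2}Q_n(\bar V)|>r_n\}=q(|m_n|^2)+n^{-1/2}\langle2T\cdot F(T-m)\rangle+o(n^{-1/2}).
$$

**Proof of Lemma S2.** Let $\psi_n$ be the characteristic function of $\Xi=\bar\xi+n^{-1/2}Q_n(\bar V)$. Put $\varphi_n=\varphi-n^{-1/2}\mathrm{div}(\varphi F)$. Its Fourier transform is
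$$
\hat\varphi_n(u)=e^{-|u|^2/2}\Big\{1+\frac{\mathbb E(iu\cdot\xi)^3}{6\sqrt n}\Big\}+n^{-1/2}\,\mathbb E\big[iu\cdot Q(N)\,e^{iu\cdot N_0}\big].
$$
We first show that, for each $\varepsilon>0$,
$$
\int_{|u|\le\sqrt n/\varepsilon}|\psi_n-\hat\varphi_n|\,du=o(n^{-1/2}).
\tag{S5}
$$
Write $\chi=\mathbb E\exp(iu\cdot\xi_n/\sqrt n)$. On this range and for large $n$, we have $|\chi|\le\exp(-\delta|u|^2/n)$ for some $\delta=\delta(\varepsilon)>0$. For small $|u|/\sqrt n$, this follows from Taylor's theorem. Elsewhere it follows from the nonlattice condition and uniform convergence of characteristic functions on compact sets.

*Small frequencies, $|u|\le\log n$.* Taylor's theorem gives
$$
\psi_n(u)=\chi^n+n^{-1/2}\,\mathbb E\big[iu\cdot Q_n(\bar V)e^{iu\cdot\bar\xi}\big]+O(|u|^2/n)
$$
and
$$
n\log\chi=-|u|^2/2+\mathbb E(iu\cdot\xi_n)^3/(6\sqrt n)+O(|u|^4/n).
$$
By the central limit theorem and uniform integrability, $\mathbb E[Q_n(\bar V)e^{iu\cdot\bar\xi}]\to\mathbb E[Q(N)e^{iu\cdot N_0}]$ for each $u$.

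To dominate this term, write $E=\exp(iu\cdot\xi_n/\sqrt n)$. Then
$$
\mathbb E[\bar V_j\bar V_le^{iu\cdot\bar\xi}]=\mathbb E[V_{nj}V_{nl}E]\,\chi^{n-1}+(n-1)\,\mathbb E[V_{nj}E]\,\mathbb E[V_{nl}E]\,\chi^{n-2}.
$$
Since $|\mathbb E[V_{nj}E]|\le C|u|/\sqrt n$, the modulus is at most $C(1+|u|^2)e^{-\delta|u|^2/2}$. Terms of lower degree satisfy the same bound. Dominated convergence shows that this range contributes $o(n^{-1/2})$ to (S5).

*Large frequencies, $\log n<|u|\le\sqrt n/\varepsilon$.* The integral of $|\hat\varphi_n|$ is negligible here. Put $\ell=\lceil n\log^2n/|u|^2\rceil$, so that $\varepsilon^2\log^2n\le\ell\le n$. Let $\tilde V$ be $\bar V$ with its first $\ell$ summands removed, and let $\Delta=Q_n(\bar V)-Q_n(\tilde V)$. By the Marcinkiewicz–Zygmund and Hölder inequalities, each $L^j$ norm of $\Delta$ is $O(\sqrt{\ell/n})$.

In $\psi_n$, expand $\exp(iu\cdot\Delta/\sqrt n)$ through degree $p+1$. The remainder has expectation $O\{(\log n/\sqrt n)^{p+2}\}$. The range has volume $O(n^{p/2})$, so the remainder integrates to $o(n^{-1/2})$.

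The other terms expand into $O(n^{2p+2})$ monomials in the summands, with bounded coefficients. Each monomial involves at most $2p+2$ summands. Thus at least $\ell-2p-2$ of the first $\ell$ summands enter its expectation only through $e^{iu\cdot\bar\xi}$. By independence, that expectation has modulus at most
$$
C|\chi|^{\ell-2p-2}\le C\exp(-\delta\log^2n/2).
$$
This is smaller than every power of $1/n$, which proves (S5).

*Smoothing.* Let $\mathcal B=\{y:|m_n+y|\le r_n\}$ and $h=\varepsilon/\sqrt n$. Take a Schwartz probability density $\mathcal K$ whose Fourier transform is supported in the unit ball, and put $\mathcal K_h(y)=h^{-p}\mathcal K(y/h)$. Define
$$
\zeta(y)=\{1+\mathrm{dist}(y,\partial\mathcal B)/h\}^{-p-1}.
$$
Markov's inequality gives $|1_{\mathcal B}-1_{\mathcal B}*\mathcal K_h|\le C\zeta$. The inequality $\zeta(y-hz)\ge\zeta(y)(1+|z|)^{-p-1}$ gives $\zeta\le C\,\zeta*\mathcal K_h$. Polar coordinates give $\int\zeta\le Ch$ for $h\le1$. The constant $C$ does not depend on $\varepsilon$.

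The functions $g^\pm=(1_{\mathcal B}\pm C^2\zeta)*\mathcal K_h$ therefore satisfy
$$
g^-\le1_{\mathcal B}\le g^+,\qquad \int(g^+-g^-)\le2C^3h.
$$
Their Fourier transforms are bounded and vanish for $|u|>\sqrt n/\varepsilon$. By Fourier inversion and (S5), $\mathbb Eg^\pm(\Xi)=\int g^\pm\varphi_n+o(n^{-1/2})$. Since $\varphi_n$ is uniformly bounded and $\varepsilon$ is arbitrary,
$$
\mathbb P(\Xi\in\mathcal B)=\int_{\mathcal B}\varphi_n+o(n^{-1/2}).
$$
Replacing $r_n$ by $r$ costs $o(n^{-1/2})$. The divergence theorem and $m_n\to m$ complete the proof. $\square$

We are now ready for the power expansion.

**Proof of Theorem 1.** We prove the claims along any sequence $P_n\in\mathcal P$ that converges weakly to a nonlattice design $P$. Constant sequences give the pointwise claims. Uniformity under Assumption 2 follows by passing to subsequences, using Lemma S1 and weak compactness of $\mathcal P$. Note that $\gamma,\rho,\tau$ are continuous on $\mathcal P$.

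*Step 1: coordinates.* Apply Gram–Schmidt to $(\mathbf Z,\mathbf X)$, in that order, with the inner product weighted by $w$ at the true $\eta$. List the resulting coordinates in a vector $x$, with the $p$ predictor coordinates first. Then $\mathbb E[wxx^\top]=I$ and $x=w_*^{-1/2}(\mathbf X,\mathbf Z)+o(1)$. The tests are unchanged. We identify $\mathbb R^p$ with the first $p$ coordinates of $\mathbb R^{p+k}$.

Write candidate linear predictors as $\eta+n^{-1/2}u\cdot x$. The null hypothesis becomes $u_{1:p}=-m_n$, where $m_n=\sqrt{nf^2}\,e_1\to m=\sqrt\nu\,e_1$. Evaluating at the true parameter, define
$$
S=n^{-1/2}\sum_il_i'x_i,\qquad M=n^{-1/2}\sum_i(l_i''x_ix_i^\top+I),\qquad H=n^{-1/2}\sum_i(w_ix_ix_i^\top-I).
$$
Also put $L=-\mathbb E[l'''x^{\otimes3}]$ and $A=\mathbb E[w'x^{\otimes3}]$. We treat arrays as multilinear forms. Let $K=w_*^{-1/2}\mathbb E_P[(\mathbf X,\mathbf Z)^{\otimes3}]$. By (S1), $\mathrm{var}(S)=I$, $\mathrm{cov}(H,S)=0$, and
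$$
L\to(2a-b)K,\quad A\to aK,\quad \mathrm{cov}(M,S)\to(a-b)K,\quad \mathbb E[(l'x)^{\otimes3}]\to(2b-a)K.
\tag{S6}
$$

*Step 2: expansion of the statistics.* We write $\tilde O$ for a bound up to a power of $\log n$. The first four derivatives of $l$ are bounded by $C(1+|Y|)$ near $\eta_*$, and $Y$ has a uniformly bounded exponential moment. By Bernstein's inequality, outside an event of probability $o(n^{-1/2})$, the arrays $S,M,H$ are $O(\log n)$. On the same event, the sample versions of $L$, $A$ and $\mathbb E|Y|$ are within $\tilde O(n^{-1/2})$ of their means. We work on this event.

If the fixed parameter ball is small enough, the Hessian of the log-likelihood in $u$ is at most $-I/2$ throughout it. The gradient is $O(\log n)$ at $u=0$ and at $u=-m_n$. Hence the unrestricted and restricted maximizers are unique, interior, and $O(\log n)$.

For $|u|=O(\log n)$, the log-likelihood minus its value at zero is
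$$
S\cdot u-\tfrac12|u|^2+n^{-1/2}R(u)+\tilde O(n^{-1}),\qquad R(u)=\tfrac12M(u,u)-\tfrac16L(u,u,u).
$$
The corresponding expansion holds for its gradient. The information matrix is $I+n^{-1/2}\{H+A(u,\cdot,\cdot)\}+\tilde O(n^{-1})$.

Put $T=m_n+S_{1:p}$. The unrestricted maximizer is $S+n^{-1/2}\nabla R(S)+\tilde O(n^{-1})$, and the restricted maximizer is $S-T+\tilde O(n^{-1/2})$. Substitution gives $W=|T|^2+n^{-1/2}\Lambda+\tilde O(n^{-1})$, where
$$
\Lambda=\begin{cases}
2T\cdot\nabla R(S)+H(T,T)+A(S,T,T)&\text{Wald},\\
2T\cdot\nabla R(S-T)-H(T,T)-A(S-T,T,T)&\text{score},\\
2R(S)-2R(S-T)&\text{likelihood ratio}.
\end{cases}
$$
After expansion, every term of $\Lambda$ has $T$ as an argument. Thus $\Lambda=2T\cdot Q_n$, where $Q_n$ has degree at most two in $(S,M,H)$ and has convergent coefficients. It follows that
$$
W=|T+n^{-1/2}Q_n|^2+\tilde O(n^{-1}).
$$

The summands of $(S,M,H)$ converge in distribution. The first $p$ coordinates of the limit are a nonzero multiple of $(Y_*-\mu_*)\mathbf X$. Lemma S2 therefore applies. Taking $r_n=r\pm n^{-3/4}$ absorbs the remainder and gives
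$$
\pi(P_n)=q(nf^2)+n^{-1/2}\langle2T\cdot F(T-m)\rangle+o(n^{-1/2}).
\tag{S7}
$$

*Step 3: computation of $F$.* In the normal limit, conditioning on $S$ replaces $M$ by $(a-b)K(S,\cdot,\cdot)$ and $H$ by zero. By (S6), all three cases reduce to
$$
\mathbb E[\Lambda\mid S]=-bK(S,S,T)+aK(S,T,T)+\frac{c-2a+b}3K(T,T,T).
$$
Define $K_x(T)=\sum_{j\le p}K(e_j,e_j,T)$ and $K_z(T)=\sum_{j>p}K(e_j,e_j,T)$. Given $S_{1:p}=y=T-m$, the other coordinates of $S$ are independent standard normal. Hence $K(S,S,T)$ averages to $K(y,y,T)+K_z(T)$, and $K(S,T,T)$ averages to $K(y,T,T)$.

The second term in the definition of $F$ adds $\frac{2b-a}3\{K(y,y,T)-K_x(T)\}$ to $2T\cdot F$. Substituting $y=T-m$ and collecting terms gives
$$
2T\cdot F(T-m)=\frac c3K(T,T,T)+\frac{2b-a}3\{K(m,T,T)-K_x(T)\}-\frac{a+b}3K(m,m,T)-bK_z(T).
\tag{S8}
$$

By (S4), the four terms integrate to $\sqrt{\nu/w_*}$ times, respectively,
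$$
c\Big\{(\gamma+\rho)G_4+\frac\nu3\gamma G_6\Big\},\qquad \frac{2b-a}3\nu\gamma G_4,\qquad -\frac{a+b}3\nu\gamma G_2,\qquad -b\tau G_2.
$$
The intercept does not contribute to the last term, because $\mathbb E[X_1]=0$. Since $n^{-1/2}\sqrt{\nu/w_*}\sim s$, (S7) gives (2).

If $s=0$, the same argument applies with $m_n=m=0$. Then (S8) is odd in $T$ and integrates to zero. $\square$

**Proof of Proposition 1.** Each idle covariate has variance one and fourth moment $\kappa$. The covariate $X_1$ has variance one and fourth moment $\kappa/2$. Symmetry and the independent signs make all means and correlations zero. All coordinates are bounded by $\sqrt\kappa\le B$. Thus $P^\pm\in\mathcal P$.

The non-idle covariates have the same distribution under both designs, so $\iota$ is the same. Given the non-idle covariates, each idle adjustor has mean zero, while $w$ and $\eta$ are fixed. In the weighted inner product, the idle adjustors are therefore orthogonal to $\eta$ and to the other adjustors. They receive zero coefficients in $\eta_z$.

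Hence $(\eta,\eta_z)$ is the same function of the non-idle covariates under both designs, and $\mathcal L$ is the same. The remaining claims follow from the symmetry of $J$. $\square$

**Proof of Theorem 2.** We start with the lower bound. Under $P^\pm$ we have $\gamma=0$. If $t>0$, then $\mathbb E[X_1Z_1^2]=0$. By (1),
$$
\rho=\pm\sigma_x(p-1)\sqrt{\kappa/2},\qquad \tau=\pm\sigma_z\,d\,\sqrt{\kappa/2}.
$$
With $\sigma_xc=|c|$ and $\sigma_zb=-|b|$, the braces in (2) equal $\pm\Gamma$.

To avoid Assumption 2, fix $0<\varepsilon<1$. Let $P^\pm_\varepsilon$ be the mixture that gives weight $1-\varepsilon$ to $P^\pm$ and weight $\varepsilon$ to the uniform distribution on $[-\sqrt3,\sqrt3]^{p+k-1}$. The uniform distribution has identity covariance and fourth moments $9/5$, so $P^\pm_\varepsilon\in\mathcal P$. These designs are nonlattice, because $(Y_*-\mu_*)\mathbf X$ has an absolutely continuous component.

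The proof of Proposition 1 applies to the mixtures, so any formula takes the same value on both. Their third moments are $1-\varepsilon$ times those of $P^\pm$. Theorem 1 gives
$$
\pi(P_\varepsilon^+)-\pi(P^-_\varepsilon)=2(1-\varepsilon)\Gamma s+o(s).
$$
Any formula errs by at least half this difference on one of the two designs. Letting $\varepsilon\downarrow0$ proves the lower bound.

For the upper bound, let $V$ be an idle covariate in any $P\in\mathcal P$. Since $V^2\ge0$ and $\mathbb E[V^4]\le\kappa$, the Cauchy–Schwarz inequality gives
$$
-\sqrt\kappa\,\|(X_1)_-\|\ \le\ \mathbb E[X_1V^2]\ \le\ \sqrt\kappa\,\|(X_1)_+\|.
$$
Because $\|(X_1)_+\|^2+\|(X_1)_-\|^2=1$, this interval has half-length at most $\sqrt{\kappa/2}$.

In (2), replace each of the $p-1+d$ idle moments by the midpoint of the interval. The result changes by at most $\Gamma s$. By (S2), it equals $\Psi_*+o(s)$, uniformly over $\mathcal P$. The remainder in (2) is uniform under Assumption 2, so $\sup_P|\pi(P)-\Psi_*|\le\Gamma s+o(s)$. $\square$

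**Proof of the corollaries.** For Corollary 1, the moments $\gamma,\rho,\tau$ are bounded over $\mathcal P$. Thus (2) gives $\pi(P)-q(nf^2)=O(s)$ uniformly. By (S3), the same holds for $q(nf_R^2)$. Theorem 2 supplies the lower bounds.

For Corollary 2, both designs have the same $f^2$, and $\pi(P^\pm)=q(n^\pm f^2)\pm\Gamma s+o(s)$. Hence $q(n^-f^2)-q(n^+f^2)=2\Gamma s+o(s)$. The mean value theorem, the standard identity $dq/d\nu=G_2$, and (S2) give the result.

For Corollary 3, $\Gamma=0$ is equivalent to $b=c=0$. For the Wald and score tests, this means $a=b=0$. Now $b\equiv0$ exactly when the link is affine. Given an affine link, $a\equiv0$ exactly when $v$ is constant. A natural exponential family has constant variance exactly when its cumulant function is quadratic, that is, when it is normal. For the likelihood ratio test, $c=0$, so only $b\equiv0$ is required. $\square$

**Proof of Theorem 3.** We use the coordinates of the proof of Theorem 1. We have $\hat\eta_i-\eta_i=\tilde O(n^{-1/2})$, and the fitted information is $I+\tilde O(n^{-1/2})$. The fitted predictor coefficients are $n^{-1/2}T+\tilde O(n^{-1})$, and the adjustor part of $\hat\eta$ leaves no residual. Therefore, uniformly in $i$,
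$$
\hat e_i=n^{-1/2}\,T\cdot x_i+\tilde O(n^{-1}),\qquad \hat h_i=n^{-1}w_i\sum_{j>p}x_{ij}^2+\tilde O(n^{-3/2}).
$$
Put $K^c=\mathbb E[c(\eta)wx^{\otimes3}]$ and $K^b=\mathbb E[b(\eta)wx^{\otimes3}]$, which converge to $cK$ and $bK$. By Bernstein's inequality, outside an event of probability $o(n^{-1/2})$,
$$
W^\circ=W+n^{-1/2}\Big\{-\tfrac13K^c(T,T,T)+\sum_{j>p}K^b(e_j,e_j,T)\Big\}+\tilde O(n^{-1}).
$$
The added terms have the form required in Step 2, and their limits cancel the first and last terms of (S8). Integrating the two remaining terms and applying (S2) gives the stated power. When $s=0$, the integrand is again odd. Uniformity follows as in Theorem 1. $\square$
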